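# Twin Stochastic Gradients for Graph-structured Sparsity: Finding the Subgraph from Fewer Observations than Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph-structured sparse regression, the object of interest is usually the subgraph that carries the signal. Existing algorithms find it by estimating the coefficients, so they need at least as many observations as it has nodes. We show that fewer suffice, even when the features have an unknown covariance with an arbitrary fixed condition number $\kappa$. Let the support have $s$ nodes and belong to a model with an exact projection and description length $H$. Our algorithm multiplies two independent stochastic gradient runs coordinate by coordinate. It identifies the support, up to a small fraction of the energy, from $O(s^{1-\gamma}H^{\gamma}+H)$ observations, where $\gamma$ has order $1/(\sqrt\kappa\log 2\kappa)$. We prove that no estimator achieves $\gamma>6/\sqrt\kappa$. The same method recovers the coefficients exactly from $s+O(H)$ Gaussian observations, and under noise it attains the prediction risk of least squares with known support.

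## 1. Introduction

Graph-structured sparse learning solves problems of the form

$$\min_{x\in\mathbb R^p}\ \frac1m\sum_{j=1}^m \mathrm{loss}(y_j,\langle a_j,x\rangle)\quad\text{subject to}\quad \mathrm{supp}(x)\subseteq S\ \text{ for some } S\in\mathbb M,$$

where $\mathbb M$ is a family of subgraphs (Baraniuk et al., 2010; Hegde et al., 2015a,b). Write $s$ for the size of the true support and $H$, roughly $\log|\mathbb M|$, for its description length.

Zhou, Chen and Ying (2019) introduced a stochastic method for this problem, GraphStoIHT. Their analysis requires a condition number close to one. Their experiments concern the oversampling ratio $m/s$ and the identification of disease-related genes from few patients, and they report that the block size should be at least $s$. This suggests two questions for correlated features. How many observations are needed to find the subgraph? How close to one can $m/s$ be if the coefficients are wanted too?

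Earlier recovery guarantees all have $m\ge s$. Projection methods use $C(s+H)$ observations for a large constant $C$. Methods that allow any condition number $\kappa$ enlarge the support by a factor polynomial in $\kappa$ (Jain et al., 2016). For worst-case designs, such an enlargement is conditionally unavoidable (Lin et al., 2026). For independent features and large disjoint groups, the group Lasso uses about $2s$ observations (Candès and Recht, 2013), and message passing approaches $s$ asymptotically (Donoho et al., 2013).

Our contributions are as follows. The covariance is unknown throughout, and constants may depend on $\kappa$ and the accuracy.

- We identify the subgraph efficiently from $O(s^{1-\gamma}H^\gamma+H)$ observations, with $\gamma$ of order $1/(\sqrt\kappa\log2\kappa)$. This is $o(s)$ whenever $H=o(s)$. The result covers linear and logistic regression.
- We prove an information-theoretic lower bound of $\Omega(s^{1-6/\sqrt\kappa})$. Hence $\gamma$ is optimal up to its logarithmic factor.
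- For Gaussian features, we recover the coefficients from $s+O(H)$ observations. The coefficient of $s$ is exactly one for every $\kappa$. Under noise the risk matches the known-support risk, and the additive $H$ is necessary for this.

The closest work is Kong and Valiant (2018), which extends Dicker (2014). They estimate a single number, the explained variance, from a sublinear sample by unbiasedly estimating a polynomial approximation to the inverse covariance. We borrow this idea. Applying their estimator to each candidate support would take time proportional to $|\mathbb M|$. We instead compute one score per node, whose sums are accurate over all candidate supports at once. The search then reduces to a few projections.

Our guarantees hold for each fixed signal and use an exact projection, which we supply for graph models. The constant multiplying $H$ is exponential in $\sqrt\kappa$, up to logarithms.

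**Outline.** Section 2 gives notation and assumptions, and Section 3 the algorithms. Sections 4 and 5 state the upper and lower bounds. Proofs are in Appendix A.

## 2. Preliminary

**Notation.** The vector $x_V$ agrees with $x$ on $V$ and is zero elsewhere. We write $w(V)=\sum_{i\in V}w_i$ and $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\odot$ is the coordinatewise product. The matrix $A$ has rows $a_j$. Its submatrix with columns in $T$ is $A_T$, with pseudoinverse $A_T^+$.

**Assumption 1 (Projection).** For $w\in\mathbb R^p$ we can compute $\mathrm P(w)\in\arg\max_{S\in\mathbb M}w(S)$.

The weights may be negative. If all members of $\mathbb M$ have the same size, adding a constant to $w$ shows that this is the usual exact model projection.

**Assumption 2 (Observations).** The pairs $(a_j,y_j)$ are independent copies of a centered pair $(a,y)$ with

$$y=\langle a,x^*\rangle+e,\qquad \mathbb E[ae]=0,\qquad \mathbb Ee^2=\sigma^2,\qquad \kappa^{-1}I\preceq\Sigma:=\mathbb E[aa^\top]\preceq I .$$

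Here $x^*\neq0$ is supported in some $S^*\in\mathbb M$, and $s=|S^*|$. Every linear combination of $(e,a)$ has sub-Gaussian norm at most $K_0$ times its standard deviation.

We call the instance *Gaussian* if $(e,a)$ is jointly Gaussian. The algorithms know $\kappa$, but not $\Sigma$ or $\sigma$. Constants $C,c>0$ depend only on $K_0$. For a failure probability $\delta\le1/2$, put

$$H=\log\frac{2p|\mathbb M|}{\delta},\qquad \nu=\mathbb Ey^2,\qquad \mathcal L(x)=\sigma^2+\|x-x^*\|_\Sigma^2 .$$

Thus $\mathcal L$ is the prediction risk, and $\nu\le\sigma^2+\|x^*\|^2$.

We treat the noise as an extra coordinate. Let $\Lambda=\mathrm{diag}(\sigma^2,\Sigma)$, $|r|^2=r^\top\Lambda r$ and $r(x)=(1,x^*-x)$. Then $|r(x)|^2=\mathcal L(x)$.

**Definition 1 (Accurate scores).** A vector $w$ is $(\tau,d)$-accurate on $V$ if

$$\big|w(V)-\|x^*_V\|^2\big|\le\tfrac12\|x_V^*\|^2+\tau(d+|V|).$$

## 3. Algorithm: TwinPursuit

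Fix $\varepsilon\in(0,1]$. With $c$ small and $C_1$ large, set

$$\zeta=\frac{\varepsilon}{50},\quad \xi=\frac{c\zeta^2}{\kappa^2},\quad k=\lceil\sqrt\kappa\log(1/\xi)\rceil,\quad J=\lceil\kappa\log(1/\xi)\rceil,\quad h=C_1JH .$$

Let $1/\eta_1,\dots,1/\eta_k$ be the Chebyshev nodes of $[1/\kappa,1]$. These classical learning rates (Young, 1953) satisfy $\eta_j\le\kappa$ and

$$\max_{1/\kappa\le t\le1}\Big|\prod_j(1-\eta_jt)\Big|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\le\xi. \tag{1}$$

Take $2k+3$ disjoint blocks of observations, $B_1,\dots,B_{k+1}$, $B'_1,\dots,B'_{k+1}$ and a spare block, each of size $b=\lfloor m/(2k+3)\rfloor$. The negative stochastic gradient on a block is $g_B(x)=\frac1b\sum_{j\in B}a_j(y_j-\langle a_j,x\rangle)$.

The *twins at* $U\subseteq[p]$ are defined by

$$u^0=0,\qquad u^j=u^{j-1}+\eta_j\,g_{B_j}(u^{j-1})_U,\qquad u=u^k,\qquad g=g_{B_{k+1}}(u),$$

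with $u',g'$ obtained in the same way from the primed blocks.

**Algorithm 1: TwinPursuit$(A,y,d)$**

1. Set $U=\emptyset$ and $\hat\nu=\|y_{B_1}\|^2/b$.
2. Repeat $J$ times: compute the twins at $U$, and set $U\leftarrow U\cup \mathrm P\big((g\odot g'-\tfrac{8\xi\hat\nu}{d}\mathbf 1)_{U^c}\big)$.
3. Return the twins $u,u'$ at $U$.

Scores are converted to a support by two projections:

$$W_1=\mathrm P(w-\lambda\mathbf 1),\qquad \mathrm{Select}(w,\lambda)=W_1\cap \mathrm P\big((w-\lambda\mathbf 1)_{W_1}\big).$$

To **identify the subgraph**, run Algorithm 1 with $d=s$ and output

$$\hat S=\mathrm{Select}\big(u\odot u',\ \varepsilon\hat\nu/(5s)\big).$$

As in GraphStoIHT, projections are applied to a stochastic gradient and then to an iterate. The main difference is that each square is replaced by a product of twins.

To **recover the coefficients**, we apply the same procedure after regressing out a current support $T$. Let $n=m-|T|$. Let the columns of $Q$ be an orthonormal basis of $\mathrm{range}(A_T)^\perp$, chosen as a function of $A_T$. The vector $\mathrm{Score}(T)$ is computed in three steps.

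- Run Algorithm 1 on the $n$ observations $(Q^\top A_{T^c},Q^\top y)$, with model $\{S\setminus T:S\in\mathbb M\}$ and $d=4n$. This gives $u,u'$, supported on $T^c$. The projection for this model is $\mathrm P$ with zero weights on $T$.
- Extend $u$ to $\tilde u$ by setting $\tilde u_T=A_T^+(y-Au)$, and extend $u'$ likewise. Let $\omega$ be the average product of the residuals of $u$ and $u'$ on the spare block.
- Return $w=\tilde u\odot\tilde u'$, with $\omega\,[(A_T^\top A_T)^{-1}]_{ii}$ subtracted from $w_i$ for each $i\in T$.

Let $C_{\kappa,\varepsilon}=\exp\big(C\sqrt\kappa\log^2(2\kappa/\varepsilon)\big)$ with $C$ large, and let $n_0=C_{\kappa,\varepsilon}H$.

**Algorithm 2: TwinRecover$(A,y,R)$**

1. Set $T=\emptyset$ and $\theta=2\kappa\|y\|^2/m$. Record $T$.
2. For each of $R$ rounds, set $T_0=T$ and do the following.
   - (a) Let $n=m-|T|$. If $n<n_0$, go to Step 3.
   - (b) Compute $w=\mathrm{Score}(T)$, $W=\mathrm{Select}(w,\zeta\theta)$ and $n'=m-|W|$.
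   - (c) If $n'<n/2$, let $\ell=\lceil n/2\rceil-n'$. List $W\setminus T_0$ in increasing order and cut it into as many runs of $\ell$ consecutive entries as possible. Let $T$ be $W$ minus the run of smallest total score, and return to (a).
   - (d) Otherwise set $T=W$, record $T$ if $n'\ge n_0$, and halve $\theta$.
3. Choose the recorded $T$ minimizing $\|y-A_TA_T^+y\|^2/(m-|T|)^2$. Return $\hat x=A_T^+y$.

Step 3 is generalized cross-validation (Craven and Wahba, 1979).

**Time complexity analysis.** Algorithm 1 uses $O(Jmp)$ arithmetic operations and $J$ projections. Algorithm 2 calls Score $O(R\log m)$ times. Each call adds $O(m^2(m+p))$ operations to the cost of Algorithm 1.

## 4. Analysis of TwinPursuit

Let $x^U$ minimize $\mathcal L$ over vectors supported on $U$. Put $r^U=r(x^U)$ and $g^U=\Sigma(x^*-x^U)$. With $C_0$ a large constant, define

$$D=2Jd/\xi,\qquad \rho=C_0\kappa\sqrt{1+D/b}.$$

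The block size must satisfy

$$\rho^{2k+2}\sqrt{h/b}\le\xi. \tag{2}$$

We begin with the key lemma.

**Lemma 1.** *Assume (2). Fix sets $U,V$ with $|U|\le D$, a vector $v$, and a matrix $L$ with $\|Lz\|\le|z|$ for all $z$. Let $r=r(u)$ and $r'=r(u')$ for the twins at $U$. With probability at least $1-Cke^{-h}$:*

1. $|r|,|r'|\le\rho^k\sqrt\nu$;
2. $|\langle v,L(r-r^U)\rangle|\le2\xi\sqrt\nu\,\|v\|$, *and likewise for $r'$;*
3. $\big|\langle Lr,Lr'\rangle-\|Lr^U\|^2\big|\le3\xi\nu$;
4. $\big|\langle g_V,g_V'\rangle-\|g^U_V\|^2\big|\le3\xi\nu(1+|V|/d)$.

When $b\ll|U|$, the error of either run may grow by a large factor at every step. However, this error is spread over many directions, and the errors of the two runs are almost orthogonal. Their inner product is therefore accurate although neither run converges.

**Theorem 1 (Identification).** *Let $\gamma=1/(2k+3)$, so that $\gamma\ge c/(\sqrt\kappa\log(2\kappa/\varepsilon))$. Under Assumptions 1 and 2, if*

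$$m\ge(2\kappa/\varepsilon)^{C}\,s^{1-\gamma}H^\gamma+C_{\kappa,\varepsilon}H,$$

*then with probability at least $1-\delta$,*

$$|\hat S|\le(1+\varepsilon)s\qquad\text{and}\qquad\|x^*_{\hat S^c}\|^2\le\varepsilon\nu .$$

**Theorem 2 (Recovery).** *Under Assumptions 1 and 2, suppose the instance is Gaussian and*

$$m\ge s+2C_{\kappa,\varepsilon}H.$$

*With probability at least $1-\delta$, Algorithm 2 returns $\hat x$ with*

$$\mathcal L(\hat x)\le(1+\varepsilon)\frac{\sigma^2m}{m-s}+2^{1-R}\kappa m\nu. \tag{3}$$

*On this event, if $\sigma=0$ and $R\ge2+\log_2(\kappa^2m\|x^*\|^2/x_{\min}^2)$, then $\hat x=x^*$. Here $x_{\min}$ is the smallest nonzero magnitude in $x^*$.*

For comparison, least squares with $S^*$ known has expected risk $\sigma^2(m-1)/(m-s-1)$, which is minimax (Mourtada, 2022).

**Graph sparse linear regression.** Exact projection onto connected subgraphs is NP-hard. We use a larger model that has a fast projection and a description length governed by the boundary of the support.

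**Corollary 1.** *Suppose $S^*$ has $s$ nodes, $g$ connected components and $K\ge1$ boundary edges. There is a model containing all such sets, with a polynomial-time projection, for which*

- $H=O\big(K\log(2+p/K)+\log(p/\delta)\big)$ *on every connected graph;*
- $H=O\big(K\log(2+s/K)+g\log p+\log(1/\delta)\big)$ *on a square grid whose side is a power of two.*

*Theorems 1 and 2 hold with these values of $H$.*

For example, Zhou et al. (2019) generate their synthetic supports by a random walk on the grid. Consider the range of an $N$-step walk on $\mathbb Z^2$, placed in a grid with $p=O(N^2)$ nodes. It has $s\sim\pi N/\log N$ in probability (Dvoretzky and Erdős, 1951) and $\mathbb EK=O(N/\log^2N)$ (Benjamini et al., 2010). Thus $H=o(s)$ with probability tending to one. For every fixed $\kappa$, these supports are identified from $o(s)$ observations, and noiseless Gaussian recovery succeeds at oversampling ratio $1+o(1)$.

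**Graph logistic regression.** Assumption 2 only requires the noise to be uncorrelated with the features, so it also covers classification.

**Corollary 2.** *Let $a\sim N(0,\Sigma)$ and $y\in\{\pm1\}$ with $\Pr(y=1\mid a)=1/(1+e^{-\langle a,x^\circ\rangle})$. Suppose $\mathrm{supp}(x^\circ)\subseteq S^*$ and $\|x^\circ\|_\Sigma\ge1$. With the sample size and probability of Theorem 1, $|\hat S|\le(1+\varepsilon)s$ and $\|x^\circ_{\hat S^c}\|^2\le9\varepsilon\|x^\circ\|^2$.*

## 5. Lower Bounds

The exponent in Theorem 1 must approach one as $\kappa$ grows, even with two candidate supports and unlimited computation.

**Theorem 3.** *Let $\kappa\ge32$, and let $s$ be a multiple of $\lfloor\sqrt{\kappa/32}\rfloor$. Let $\mathbb M$ consist of the two halves of a path with $2s$ nodes. If*

$$m\le c(\kappa)\,s^{1-6/\sqrt\kappa},$$

*then for every estimator there is a Gaussian instance on which it names $S^*$ with probability at most $2/3$. The instance has $\sigma^2=1$, $\nu=2$ and $\|x^*\|^2\ge4$, and $x^*$ has equal magnitudes on $S^*$.*

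For $\varepsilon\le1/4$, a set $\hat S$ as in Theorem 1 would contain at least $7s/8$ nodes of $S^*$ and at most $3s/8$ others. It would therefore determine $S^*$.

The additive term in Theorem 2 is also needed.

**Theorem 4.** *For each $M\ge1$ there is $c(M)>0$ such that the following holds. Let $\mathbb M$ consist of a fixed set of $s-1$ nodes together with any one of $N$ other nodes. Consider Gaussian instances with $\Sigma=I$ and $\sigma=1$. If $s<m\le s+c(M)\log N$, then no estimator achieves $\mathcal L(\hat x)\le Mm/(m-s)$ with probability $3/4$ for every signal in the model.*

## 6. Conclusion and Future Work

A subgraph with a small boundary can be found from fewer observations than it has nodes, at any fixed condition number and without knowing the covariance. The saving in the exponent has order $1/\sqrt\kappa$, up to a logarithm. Recovering the coefficients costs one observation per node, plus a multiple of the description length. It remains open whether $C_{\kappa,\varepsilon}$ can be made polynomial in $\kappa$, and whether Theorem 2 extends beyond Gaussian features.

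## References

- Abbe, E. and Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.
- Benjamini, I., Kozma, G., Yadin, A. and Yehudayoff, A. Entropy of random walk range. *Ann. Inst. H. Poincaré Probab. Statist.*, 2010.
- Candès, E. and Recht, B. Simple bounds for recovering low-complexity models. *Math. Program.*, 2013.
- Craven, P. and Wahba, G. Smoothing noisy data with spline functions. *Numer. Math.*, 1979.
- Dicker, L. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- Donoho, D. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.
- Donoho, D., Johnstone, I. and Montanari, A. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.
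- Dvoretzky, A. and Erdős, P. Some problems on random walk in space. *Second Berkeley Symposium*, 1951.
- Hegde, C., Indyk, P. and Schmidt, L. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015a.
- Hegde, C., Indyk, P. and Schmidt, L. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015b.
- Jain, P., Rao, N. and Dhillon, I. Structured sparse regression via greedy hard-thresholding. *NeurIPS*, 2016.
- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Lin, H., Mirrokni, V. and Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Mourtada, J. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
- Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
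- Padilla, O., Sharpnack, J., Scott, J. and Tibshirani, R. The DFS fused lasso. *JMLR*, 2018.
- Polyanskiy, Y. and Wu, Y. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- Polyanskiy, Y. and Wu, Y. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.
- Shalev-Shwartz, S., Srebro, N. and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- Zhou, B., Chen, F. and Ying, Y. Stochastic iterative hard thresholding for graph-structured sparsity optimization. *ICML*, 2019.

## A. Proofs

Call an event *likely* if it fails with probability at most $e^{CJH-h}$, with $C$ independent of $C_1$. An intersection of $e^{O(JH)}$ likely events is likely. We choose $C_1$ at the end so that the final failure probability is at most $\delta$.

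Let $\mathcal V$ be the family of Boolean combinations of $S^*$, four members of $\mathbb M$ and one interval of $[p]$. Then $|\mathcal V|\le e^{CH}$.

### A.1 Proof of Lemma 1

Let $\hat\Lambda$ be the empirical second-moment matrix of $(e,a)$ on one block. Condition (2) implies $h\le b$. For fixed $z,z',V$, each of the following fails with probability at most $Ce^{-h}$:

$$|z'^\top(\hat\Lambda-\Lambda)z|\le C\sqrt{h/b}\,|z||z'|,\qquad \|(\hat\Lambda z)_V\|\le C\sqrt{1+|V|/b}\,|z|. \tag{4}$$

The first is Bernstein's inequality for products of sub-Gaussian variables. For the second, the columns $V$ of the block have operator norm at most $C(\sqrt b+\sqrt{|V|})$, and $z^\top\hat\Lambda z\le C|z|^2$ by the first. See Vershynin (2018, Theorems 2.8.1 and 4.6.1).

*Norms.* Let $\Pi$ be the coordinate projection onto $U$, and let $r^j=r(u^j)$. Then

$$r^j=(I-\eta_j\Pi\hat\Lambda_j)r^{j-1},$$

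where $\hat\Lambda_j$ is independent of $r^{j-1}$. Since $|\Pi z|\le\|\Pi z\|$, (4) gives $|r^j|\le\rho|r^{j-1}|$. As $|r^0|=\sqrt\nu$, part 1 follows.

*Means.* Let $M_j=I-\eta_j\Pi\Lambda$ and $\bar r=M_k\cdots M_1r^0$. We have $M_jr^U=r^U$. Also $r^0-r^U=(0,x^U)$ is supported on $U$, and $r^U$ is $\Lambda$-orthogonal to all vectors supported on $U$. Hence (1) gives $|\bar r-r^U|\le\xi\sqrt\nu$ and $|r^U|\le|\bar r|\le\sqrt\nu$. In particular,

$$\big|\|L\bar r\|^2-\|Lr^U\|^2\big|\le2\xi\nu. \tag{5}$$

*Fixed directions.* Telescoping gives

$$r-\bar r=\sum_{j=1}^k\eta_jM_k\cdots M_{j+1}\Pi(\Lambda-\hat\Lambda_j)r^{j-1}.$$

Let $f$ be a fixed linear functional with $|f(z)|\le|z|$. Since $|M_jz|\le2\kappa|z|$, we can write $f(M_k\cdots M_{j+1}\Pi z)=\langle z_j,z\rangle$, where $z_j$ is supported on $U$ and $|z_j|\le\|z_j\|\le(2\kappa)^{k-j}$. By (4) and $\rho\ge4\kappa$, except with probability $Cke^{-h}$,

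$$|f(r-\bar r)|\le C\sqrt{h\nu/b}\sum_j\kappa(2\kappa)^{k-j}\rho^{j-1}\le C\rho^k\sqrt{h\nu/b}. \tag{6}$$

Together with (2) and the bound on $|\bar r-r^U|$, this proves part 2.

*Products.* For any vectors $X,X',\bar X$,

$$\langle X,X'\rangle-\|\bar X\|^2=\langle X-\bar X,X'\rangle+\langle\bar X,X'-\bar X\rangle. \tag{7}$$

Take $(X,X',\bar X)=(Lr,Lr',L\bar r)$. The twins are independent, so (6) applies to the first term after conditioning on $r'$. It applies directly to the second term. The total is at most $C\rho^{2k}\nu\sqrt{h/b}\le\xi\nu$ in absolute value. Adding (5) proves part 3.

For part 4, take $(X,X',\bar X)=(g_V,g'_V,(\Lambda\bar r)_V)$. Then

$$X-\bar X=((\hat\Lambda_{k+1}-\Lambda)r)_V+(\Lambda(r-\bar r))_V.$$

By (4) and (6), its inner product with any fixed unit vector is at most $C\rho^k\sqrt{h\nu/b}$ in absolute value. The same holds for $X'-\bar X$. By (4) and $1+|V|/b\le(1+D/b)(1+|V|/d)$, we also have $\|X'\|\le\rho^{k+1}\sqrt{\nu(1+|V|/d)}$. Thus (7) is at most $\xi\nu(1+|V|/d)$ in absolute value. Finally, apply (5) to the map $z\mapsto(\Lambda z)_V$. ∎

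### A.2 Proof of Theorem 1

The next lemma adapts the analysis of fully corrective greedy selection (Shalev-Shwartz et al., 2010).

**Lemma 2.** *Assume (2) and $d\ge s$. Fix a vector $v$ and a matrix $G$ with $\|G(z_0,z)\|^2\le\kappa\|z\|_\Sigma^2$ for all $(z_0,z)$. Let $r=r(u)$ and $r'=r(u')$ for the output of Algorithm 1. It is likely that $\nu/2\le\hat\nu\le2\nu$, that $|r|,|r'|\le\rho^k\sqrt\nu$, and that*

$$\big|\langle v-Gr,v-Gr'\rangle-\|v\|^2\big|\le\tfrac14\|v\|^2+C\kappa^2\xi\nu .$$

*Proof.* The bound on $\hat\nu$ follows from (4). Apply Lemma 1, with $L=G/\sqrt\kappa$, to every union $U$ of at most $J$ members of $\mathbb M$ with $|U|\le D$, and to every $V=S\setminus U$ with $S\in\mathbb M$. There are $e^{O(JH)}$ choices, so it is likely that all conclusions hold.

Consider a step of the algorithm with $|U|\le D$. Let $V$ be the set of added nodes, and let $V^*=S^*\setminus U$. The penalty per node lies between $4\xi\nu/d$ and $16\xi\nu/d$, and $|V^*|\le d$. Optimality of the projection and part 4 give

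$$\|g^U_V\|^2\ge\|g^U_{V^*}\|^2+\xi\nu|V|/d-25\xi\nu. \tag{8}$$

Since $\|g^U\|^2\le\nu$, this forces $|V|\le2d/\xi$. By induction, $|U|\le D$ throughout.

Let $E(U)=\|x^*-x^U\|_\Sigma^2$. Since $g^U$ vanishes on $U$,

$$E(U)=\langle g^U_{V^*},x^*-x^U\rangle\le\|g^U_{V^*}\|\sqrt{\kappa E(U)}.$$

Evaluating $\mathcal L$ at $x^U+g^U_V$ gives $E(U\cup V)\le E(U)-\|g_V^U\|^2$. With (8), we obtain

$$E(U\cup V)\le(1-1/\kappa)E(U)+25\xi\nu .$$

The final $U$ therefore has $E(U)\le26\kappa\xi\nu$, and so $\|Gr^U\|^2\le26\kappa^2\xi\nu$.

By parts 2 and 3, $\langle v-Gr,v-Gr'\rangle$ differs from $\|v-Gr^U\|^2$ by at most $4\xi\sqrt{\kappa\nu}\,\|v\|+3\kappa\xi\nu$. Expanding the square and applying the AM–GM inequality finishes the proof. ∎

**Lemma 3.** *Let $\lambda>0$, and let $w$ be $(\zeta\lambda,d)$-accurate on every set in $\mathcal V$. Put $W=\mathrm{Select}(w,\lambda)$ and $\mu=|S^*\setminus W|$. Then*

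$$|W|\le s-0.47\mu+2.1\zeta d,\qquad \|x^*_{W^c}\|^2\le\lambda(2.04\mu+0.16d).$$

*Proof.* Put $W_0=[p]$ and $W_2=W$. For $j=1,2$, let $F_j=W_j\setminus S^*$ and $N_j=(W_{j-1}\cap S^*)\setminus W_j$. Comparing the $j$th projection with $S^*$ and cancelling the common part gives

$$w(F_j)-\lambda|F_j|\ge w(N_j)-\lambda|N_j|.$$

By accuracy,

$$\frac{\|x^*_{N_j}\|^2}{2\lambda}+(1-\zeta)|F_j|\le(1+\zeta)|N_j|+2\zeta d .$$

The sets $N_1,N_2$ partition $S^*\setminus W$, and $F_2\subseteq F_1$. Adding the two inequalities yields

$$\frac{\|x^*_{W^c}\|^2}{2\lambda}+2(1-\zeta)|F_2|\le(1+\zeta)\mu+4\zeta d .$$

Now use $\zeta\le1/50$ and $|W|=s-\mu+|F_2|$. ∎

*Proof of Theorem 1.* Put $C'=(2C_0^2\kappa^2)^{2k+2}/\xi^2$. Condition (2) holds if $b\ge C'h$ and $b^{2k+3}\ge C'hD^{2k+2}$. With $d=s$, both follow from the assumed bound on $m$.

For each $V\in\mathcal V$, apply Lemma 2 with $G(z_0,z)=z_V$ and $v=x_V^*$. Then $v-Gr=u_V$, so $u\odot u'$ is $(C\kappa^2\xi\nu/s,s)$-accurate on $\mathcal V$.

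The threshold $\lambda=\varepsilon\hat\nu/(5s)$ lies between $\varepsilon\nu/(10s)$ and $2\varepsilon\nu/(5s)$. By the choice of $\xi$, Lemma 3 applies. Since $\mu\le s$, it gives $|\hat S|\le(1+2.1\zeta)s$ and $\|x^*_{\hat S^c}\|^2\le2.2\lambda s\le\varepsilon\nu$. ∎

### A.3 Proof of Theorem 2

Put $\phi(T)=\sigma^2+\|x^*_{T^c}\|^2$. Let $\nu_T$ be the conditional variance of $y$ given $a_T$, so that $\nu_T\le\phi(T)$.

**Lemma 4.** *Fix $T,V$ with $n=m-|T|\ge n_0$. For a Gaussian instance, the following are likely.*

1. *If $|S^*\setminus T|\le4n$, then $\mathrm{Score}(T)$ is $(C\kappa^2\xi\nu_T/n,\,n)$-accurate on $V$.*
2. *Both $\mathcal L(A_T^+y)$ and $m\|y-A_TA_T^+y\|^2/n^2$ are within a factor $1+\zeta$ of $m\nu_T/n$.*

*Proof.* If $\nu_T=0$, then $A_T^+y=x^*$ and the score is $x^*\odot x^*$. So assume $\nu_T>0$.

*The projected data.* Write $A_{T^c}=A_T\Gamma+N$, where $\Gamma=\Sigma_{TT}^{-1}\Sigma_{TT^c}$. The rows of $N$ are Gaussian with covariance $\tilde\Sigma$, the Schur complement of $\Sigma_{TT}$. Its eigenvalues lie in $[1/\kappa,1]$. In this proof, $\Lambda$ and $|\cdot|$ refer to $\mathrm{diag}(\sigma^2,\tilde\Sigma)$.

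The matrix $Z=[e,N]$ is independent of $A_T$. Put $Y=A_T^+Z$. Since $A_T^+Q=0$, the matrix $Q^\top Z$ has independent $N(0,\Lambda)$ rows and is independent of $(A_T,Y)$. Thus the projected data form a Gaussian instance with signal $x^*_{T^c}$ and response variance $\nu_T$. For this instance $D/b\le CkJ/\xi$, so (2) follows from $n\ge n_0$.

We use two standard Wishart identities (Muirhead, 1982, Section 3.2). For fixed $z$ and $i\in T$,

$$Yz\overset{d}{=}\frac{|z|\,\Sigma_{TT}^{-1/2}X}{\sqrt{\chi^2_{n+1}}},\qquad \Omega_i:=[(A_T^\top A_T)^{-1}]_{ii}\overset d=\frac{(\Sigma_{TT}^{-1})_{ii}}{\chi^2_{n+1}}, \tag{9}$$

where $X\sim N(0,I_{|T|})$ is independent of the denominator. Set $\Omega_i=0$ outside $T$.

It is likely that each denominator is $n(1\pm C\sqrt{h/n})$. It is also likely that $\|(\Sigma_{TT}^{-1/2}X)_V\|^2$ is within $C\kappa(\sqrt{|V|h}+h)$ of its mean $\sum_{i\in V\cap T}(\Sigma_{TT}^{-1})_{ii}\le\kappa|V|$. Consequently, for fixed $v$ and $z$, it is likely that $\Omega(V)\le2\kappa|V|/n$ and

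$$|\langle v,Yz\rangle|\le C\sqrt{\frac{\kappa h}{n}}\,\|v\||z|,\qquad \big|\|(Yz)_V\|^2-|z|^2\Omega(V)\big|\le C\kappa\sqrt{\frac hn}\Big(1+\frac{|V|}n\Big)|z|^2. \tag{10}$$

*Part 1.* Let $G(z_0,z)$ equal $z$ on $T^c$ and $-\Gamma z$ on $T$. Then $\|G(z_0,z)\|_\Sigma=\|z\|_{\tilde\Sigma}$, so $G$ satisfies the hypothesis of Lemma 2. With $r=(1,x^*_{T^c}-u)$, substitution gives

$$\tilde u=x^*-Gr+Yr,$$

and likewise for $\tilde u'$. The pair $(r,r')$ is independent of $(A_T,Y)$, so (10) applies conditionally on it. Lemma 2 gives $|r|,|r'|\le\rho^k\sqrt{\nu_T}$. We expand $w(V)$ and use (2) to bound each term.

- By Lemma 2, $\langle(x^*-Gr)_V,(x^*-Gr')_V\rangle$ is within $\frac14\|x_V^*\|^2+C\kappa^2\xi\nu_T$ of $\|x_V^*\|^2$.
- By (10), each of the two terms containing one factor $Y$ is at most $C\xi\sqrt{\kappa\nu_T}\,\|x_V^*\|+C\kappa\xi\nu_T$ in absolute value.
- By (10) applied to $r\pm r'$, the term $\langle(Yr)_V,(Yr')_V\rangle$ is within $C\kappa\xi\nu_T(1+|V|/n)$ of $(r^\top\Lambda r')\,\Omega(V)$.
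- The spare block is independent of $(r,r')$, so (4) gives $|\omega-r^\top\Lambda r'|\le C\xi\nu_T$. Subtracting $\omega\,\Omega(V)$ therefore cancels $(r^\top\Lambda r')\,\Omega(V)$ up to $C\kappa\xi\nu_T|V|/n$.

Summing these bounds and applying AM–GM proves part 1.

*Part 2.* The residual sum of squares has law $\nu_T\chi_n^2$. Take $u=0$ in the formula for $\tilde u$. The range of $G$ is $\Sigma$-orthogonal to vectors supported on $T$, so (9) gives

$$\mathcal L(A_T^+y)\overset d=\nu_T\,\frac{\chi^2_{n+1}+\|X\|^2}{\chi^2_{n+1}}.$$

The numerator is chi-square with $m+1$ degrees of freedom. Both claims follow from chi-square concentration and $C\sqrt{h/n}\le\zeta$. ∎

*Proof of Theorem 2.* Work on the likely event that Lemma 4 holds for all $T,V\in\mathcal V$. Every set $T$, $W$ and every run formed by Algorithm 2 belongs to $\mathcal V$. The rest of the proof is therefore deterministic.

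Let $\Delta=m-s\ge2n_0$. Call a round *good* if $\theta\ge2\sigma^2/\Delta$ and its initial set $T_0$, with $n=m-|T_0|$, satisfies

$$n\ge0.9\Delta,\qquad|S^*\setminus T_0|\le4n,\qquad\phi(T_0)\le\theta n .$$

Lemma 4 with $T=\emptyset$ shows that initially $\phi(\emptyset)\le\kappa\nu\le\theta\le4\kappa\nu$. Hence the first round is good.

We claim that every set $T$ visited at Step 2(a) of a good round satisfies

$$0.9\Delta\le n\le m-|T_0|,\qquad |S^*\setminus T|\le4n,\qquad\phi(T)\le15\theta n. \tag{11}$$

This holds for $T_0$. Suppose it holds for the current $T$. By Lemma 4 and the choice of $\xi$, the score is $(\zeta^2\theta,n)$-accurate on $\mathcal V$. Lemma 3 gives

$$n'\ge\Delta+0.47\mu-2.1\zeta n,\qquad\|x^*_{W^c}\|^2\le\zeta\theta(2.04\mu+0.16n). \tag{12}$$

*Case 1: $n'<n/2$.* By (12), $n\ge1.84\Delta$ and $\mu\le1.16n$. The next value of $n$ is $n^+=\lceil n/2\rceil\ge0.9\Delta$, and $1\le\ell\le1.09n^+$.

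Put $\bar n=m-|T_0|$. Then $|W\setminus T_0|\ge\bar n-n'\ge\max(\ell,\bar n/2)$, so there are at least $\bar n/(4\ell)$ runs. Their total signal energy is at most $\phi(T_0)\le\theta\bar n$. Some run therefore has energy at most $4\ell\theta$. By accuracy, the run of smallest score has energy at most

$$12\ell\theta+4\zeta^2\theta(n+\ell)\le14\theta n^+.$$

Moreover, $\|x^*_{W^c}\|^2\le0.11\theta n^+$ and $\sigma^2\le\theta\Delta/2\le0.56\theta n^+$. The next set $T$ thus has $\phi(T)\le15\theta n^+$ and $|S^*\setminus T|\le\mu+\ell\le4n^+$. This proves (11).

*Case 2: $n'\ge n/2$.* Case 1 halves $n$ and requires $n\ge1.84\Delta$, so Case 2 is eventually reached. Now (12) gives $(1+4.2\zeta)n'\ge\Delta+0.47\mu$. Hence $n'\ge0.9\Delta$ and $\mu\le2.31n'$. The set $W$ is recorded, and

$$\frac{\phi(W)}{n'}\le(1+4.2\zeta)\frac{\sigma^2}{\Delta}+6\zeta\theta. \tag{13}$$

If $\theta\ge4\sigma^2/\Delta$, the right side of (13) is at most $\theta/2$, so the next round is good. Otherwise it is at most $(1+29\zeta)\sigma^2/\Delta$. It follows that, within $R$ rounds, some recorded $W$ satisfies

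$$\frac{\phi(W)}{m-|W|}\le(1+29\zeta)\frac{\sigma^2}{\Delta}+2^{-R}\kappa\nu .$$

By part 2 of Lemma 4, the output of Step 3 has risk at most $(1+\zeta)^3m$ times this bound. Since $(1+\zeta)^3(1+29\zeta)\le1+\varepsilon$, we obtain (3).

If $\sigma=0$ and $R$ is as stated, (3) gives $\|\hat x-x^*\|^2\le\kappa\mathcal L(\hat x)<x_{\min}^2$. The chosen set then contains $\mathrm{supp}(x^*)$, and least squares on it returns $x^*$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* We use recursive partitions, as in Donoho (1997). Split $[p]$ recursively into two to four cells until only singletons remain. Call a cell *mixed* for $S$ if it meets both $S$ and $S^c$. Let $\mathbb M_q$ contain the sets with at most $q$ mixed cells.

A set is determined by labelling the root and the children of mixed cells as empty, full or mixed, in preorder. This is a prefix-free code of length at most $4q+1$, so $|\mathbb M_q|\le3^{4q+1}$. The projection is a dynamic program over cells and budgets: each cell is omitted, included, or split at unit cost. It takes time $O(pq^2)$. It remains to bound $q$.

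On a connected graph, order the nodes by depth-first search and bisect this order recursively. The search traverses each tree edge twice, so membership in $S^*$ changes at most $2K$ times along the order (Padilla et al., 2018). Level $j$ has at most $\min(2^j,2K)$ mixed cells. Summing gives $q=O(K\log(2+p/K))$.

On the grid, use dyadic squares. Each mixed square contains a boundary edge, so each level has at most $K$ of them. A component with $s'$ nodes is covered by a walk with at most $2s'$ nodes, and any $2^j$ consecutive nodes of a walk meet at most four squares of side $2^j$. Thus at most $\min(K,\,8s/2^j+4g)$ squares of that side are mixed. Summing over $j$ gives the claim. ∎

*Proof of Corollary 2.* Let $X=\langle a,x^\circ\rangle/\|x^\circ\|_\Sigma$ and $t=\mathbb E[yX]=\mathbb E[X\tanh(\|x^\circ\|_\Sigma X/2)]$. Monotonicity of $\tanh$ and the bound $\tanh z\ge z-z^3/3$ for $z\ge0$ give $3/8\le t\le\sqrt{2/\pi}$.

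Set $x^*=t\,x^\circ/\|x^\circ\|_\Sigma$ and $e=y-tX$. Then $\mathbb E[ae]=0$, $\mathbb Ee^2\ge1-2/\pi$, and $e$ has bounded sub-Gaussian norm. So Assumption 2 holds with an absolute $K_0$. Apply Theorem 1, noting that $\nu=1\le9\|x^*\|^2$. ∎

### A.5 Proof of Theorem 3

The construction hides a chain, resembling Nesterov's (2004) worst-case quadratic, in random directions. We then use the information-percolation method (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

Let $\ell=\lfloor\sqrt{\kappa/32}\rfloor$ and $d=s/\ell$. Since $1/(\ell+1)<6/\sqrt\kappa$, we may assume

$$m\le c'\,s^{1-1/(\ell+1)}/\log^2(2s), \tag{14}$$

where $c'=c'(\kappa)$ is as small as we wish.

*Step 1: a chain.* Let $\Theta$ be a uniform sign. Let $\epsilon_{-\ell},\dots,\epsilon_\ell$ and $e$ be independent standard Gaussians, except that $\epsilon_{\Theta\ell}=0$. For $1\le|i|\le\ell$, put $f_i=\epsilon_{i-\mathrm{sgn}(i)}-\epsilon_i$. Define

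$$y=\epsilon_0+e=\sum_{j=1}^\ell f_{\Theta j}+e .$$

Fix $\Theta$, and write $\langle z,f\rangle=\langle z',\epsilon\rangle$, where $z'$ lists the coefficients of the $2\ell$ nonzero variables $\epsilon_i$. Then $\|z'\|\le2\|z\|$. Telescoping from the end $-\Theta\ell$ gives $|z_i|\le\|z'\|_1$, so $\|z\|\le2\ell\|z'\|$. Conditioning on $y$ only halves the variance of $\epsilon_0$. With $\alpha=1/(8\ell^2)$, we therefore have

$$\alpha I\preceq\mathrm{Cov}(f\mid y)\preceq\mathrm{Cov}(f)\preceq4I.$$

Hence there is a centered Gaussian pair $(y,F)$ such that $(y,\sqrt\alpha(F+X))$ has the law of $(y,f)$, where $X$ is an independent standard Gaussian vector. It has three properties:

- (i) $\mathrm{Var}(F_i)\le16\ell^2$.
- (ii) The law of $(y,(F_i)_{|i|<\ell})$ does not depend on $\Theta$.
- (iii) If $|i|\ge2$, then $F_i$ is independent of $(y,(F_{i'})_{|i'-i|\ge2})$.

*Step 2: the instance.* Divide the $2s$ nodes into $2\ell$ groups of size $d$, indexed by $i$. The groups with $i<0$ form one half of the path, and those with $i>0$ form the other. Draw independent uniform signs $\chi_{ij}$ once, and put $v_i=(\chi_{ij})_{j\le d}/\sqrt d$. Each observation $t$ has a fresh pair $(y_t,F_t)$ and features

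$$a_{t,ij}=\tfrac{\sqrt\alpha}{2}\big(\chi_{ij}F_{ti}/\sqrt d+X_{tij}\big),$$

where the $X_{tij}$ are independent standard Gaussians.

Fix $\Theta$ and the signs. The response and the feature components along the $v_i$ have the law of $(y,f/2)$. All orthogonal components are independent with variance $\alpha/4$. So this is a Gaussian instance with $I/(32\ell^2)\preceq\Sigma\preceq I$. Its signal equals $2v_i$ on the groups with $\mathrm{sgn}(i)=\Theta$ and is zero elsewhere. It has $\sigma^2=1$, $\nu=2$ and $\|x^*\|^2=4\ell$.

It suffices to show that the laws of the data given $\Theta=1$ and $\Theta=-1$, averaged over the signs, are within total variation distance $1/3$.

*Step 3: reduction to bits.* Let $B=C\ell\sqrt{\log 2s}$, $\omega=B/\sqrt d$ and $\lambda=2sm\omega^4$. By (14), both $\lambda$ and $m\lambda^\ell$ are as small as we wish. In particular $\omega\le1$.

Let $\psi_{ti}$ be $F_{ti}/B$ clipped to $[-1,1]$. By (i), with probability at least $0.99$ no clipping occurs. In that case each rescaled entry $2a_{t,ij}/\sqrt\alpha$ has conditional law $N(\omega\chi_{ij}\psi_{ti},1)$.

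Replace this entry by $\omega\beta_{tij}+X_{tij}$, where the $\beta_{tij}\in\{\pm1\}$ are conditionally independent with means $\chi_{ij}\psi_{ti}$. The $\chi^2$-divergence of the new conditional law from the old one is

$$\mathbb E\exp\big(\omega^2(\beta-\mathbb E\beta)(\beta'-\mathbb E\beta)\big)-1\le C\omega^4,$$

where $\beta'$ is an independent copy of $\beta$. The bound holds because the linear term has mean zero. There are $2sm$ entries. By Pinsker's inequality, clipping and replacement change each law by at most $0.01+C\sqrt\lambda$ in total variation.

*Step 4: reduction to erasures.* We use the following strong data-processing inequality (Polyanskiy and Wu, 2017). If a binary-input channel $\beta\to Z$ has output densities $q_\pm$, then every Markov chain $\Theta\to\beta\to Z$ satisfies

$$I(\Theta;Z)\le I(\Theta;\beta)\int(\sqrt{q_+}-\sqrt{q_-})^2 .$$

For $N(\pm\omega,1)$, the integral is $2(1-e^{-\omega^2/2})\le\omega^2$.

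Apply this to one entry, conditionally on all other data. By the chain rule, the information about $\Theta$ does not decrease if we replace the entry by an observation that reveals $\beta_{tij}$ with probability $\omega^2$ and otherwise reveals nothing. Make this replacement for every entry in turn.

*Step 5: percolation.* The revealed entries form a random bipartite graph between observations $t$ and nodes $(i,j)$, independent of everything else. The expected number of cycles through $n\ge2$ observations is at most $\lambda^n$. The expected number of paths through $\ell+1$ observations and $\ell$ nodes is at most $m\lambda^\ell$. So with probability close to one, there is no cycle and no such path. Fix a graph with this property.

We claim that the law of the responses and the revealed bits does not depend on $\Theta$. The law of the responses does not, so it is enough to compare conditional moments. For a set $\mathcal E$ of revealed edges,

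$$\mathbb E\Big[\prod_{\mathcal E}\beta_{tij}\,\Big|\,y,\Theta\Big]=\mathbb E\Big[\prod_{\mathcal E}\chi_{ij}\Big]\ \prod_t\mathbb E\Big[\prod_{(i,j):(t,i,j)\in\mathcal E}\psi_{ti}\,\Big|\,y_t,\Theta\Big]. \tag{15}$$

Call $|i|$ the *level* of an edge. If $\mathcal E$ has no edge of level $\ell$, then (15) does not depend on $\Theta$, by (ii).

Suppose that $\mathcal E$ has an edge of level $\ell$ and that (15) is nonzero. Every node $(i,j)$ must have even degree in $\mathcal E$. Also, by (iii) and $\mathbb E\psi_{ti}=0$, every edge of level $l\ge2$ must share its observation with another edge of $\mathcal E$ of level at least $l-1$.

Start from the observation of an edge of level $\ell$, and apply these two rules alternately. The level drops by at most one at each observation, so we obtain a non-backtracking walk through $\ell+1$ observations. In a forest this walk is a path, which is a contradiction. Hence (15) is zero for both values of $\Theta$, and the claim follows.

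The information about $\Theta$ is therefore at most $(m\lambda^\ell+\sum_{n\ge2}\lambda^n)\log2$. By Pinsker's inequality and Step 3, the two original laws are within distance $1/3$ when $c'$ is small. ∎

### A.6 Proof of Theorem 4

Let $T$ be the fixed set, let $n=m-s+1$, and let $Q$ be as in Section 3. Write $A_i$ for column $i$ of $A$ and $\mathbf e_i$ for the $i$th basis vector. Choose $i$ uniformly among the $N$ other nodes. Set $x^*=x_T+t\mathbf e_i$, where $t^2=25M$ and $x_T$ is Gaussian with a large isotropic variance.

The data are equivalent to $(A,Q^\top y,A_T^+y)$, and we also reveal $A_T^+e$. We have

$$x^*=A_T^+y-A_T^+e+X_i,\qquad X_i:=t(\mathbf e_i-A_T^+A_i).$$

For large enough prior variance, $A_T^+y$ is independent of $(A,i,e)$ up to total variation $0.01$. An estimator with the stated guarantee thus yields a randomized estimator of $X_i$ from $(A,Q^\top y,A_T^+e)$. Its squared error is at most $Mm/(m-s)$ with probability at least $0.74$.

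Let $i'$ be a second draw from the posterior of $i$. By Jensen's inequality and the triangle inequality,

$$\Pr\big(\|X_i-X_{i'}\|^2\le4Mm/(m-s)\big)\ge0.74^2>1/2. \tag{16}$$

The posterior depends only on $(Q^\top A,Q^\top y)$, which carries at most $\frac n2\log(1+t^2)$ nats about $i$. Fano's inequality gives $\Pr(i=i')\le1/4$ if $c(M)$ is small.

The pair $(i,i')$ is independent of $A_T^+A_{T^c}$. Given $i\ne i'$, (9) shows that $2t^2/\|X_i-X_{i'}\|^2$ has the law of $\chi^2_{n+1}/(\chi^2_{n+1}+\chi^2_{s-1})$. Its mean is $(n+1)/(m+1)\le3(m-s)/m$. By Markov's inequality, with conditional probability at least $3/4$,

$$\|X_i-X_{i'}\|^2\ge\frac{t^2m}{6(m-s)}>\frac{4Mm}{m-s}.$$

The probability in (16) is therefore at most $1/2$, a contradiction. ∎
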